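# A $k^{3/2}$ barrier for joint random effect selection in Gaussian multi-response multilevel models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multilevel studies often record several responses but include few units. Selecting random effects jointly across responses has been proposed as a remedy, and we determine how far this remedy can go. Consider $S$ conditionally independent Gaussian responses on units of $n$ individuals. There are $Q$ independent standard Gaussian predictors, with at most $k$ fixed effects and at most $k$ arbitrarily correlated random effects. The random effects have variances of order one, and the noise variance is at most $k$. For large $k$, $2\le n\le k/2$ and $2k\le Q\le e^k$, we prove that the minimax number of units needed to identify the random effects is
$$\frac{k^2}{n^2\min\{S,\sqrt k,k/n\}},$$
up to a power of $\log Q$. Even infinitely many responses therefore leave a requirement of order $k^{3/2}$ within-unit pairs. For fixed $n$ and $Q$ between two fixed powers of $k$ greater than one, the exact order is $k^2\log Q/\min\{S,\sqrt{k\log Q}\}$. The lower bound rests on a second-moment formula for Wishart observations. The upper bound uses a deflation procedure that searches over subsets of predictors.

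## 1. Introduction

Adding an outcome to a questionnaire is cheap, whereas recruiting another hospital unit is expensive. The study of nurse care coordination by Si et al. (2017) is a typical case, with several coordination activities measured on nurses from only 32 units. Those authors proposed selecting the fixed and random effects of all responses together, so that information from other responses could make up for a small sample.

Their simulations raise two questions. First, can responses be traded for units? With the sample held fixed, their detection rate for random effects rose from about 54% with two responses to 90% with five and 95% with eight. Second, does the division of the sample into units matter? Thirty units of five performed much like fifteen units of ten, which suggested that the total sample size is what counts. Their asymptotic theory fixes the numbers of responses and predictors, so it addresses neither question.

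A natural guess is that $S$ independent responses divide the required number of units by $S$. However, all responses share one design. As $S$ grows, the data reveal the covariance matrix of each unit, and these matrices need not reveal which predictors generated them.

We answer both questions in the minimax sense, for the Gaussian model of Section 3. For statistical theory, the main finding is that unknown correlations among $k$ random effects create a barrier at about $k^{3/2}$ within-unit pairs, however many responses there are. For bounded unit size, this lies strictly between the roughly $k$ pairs that suffice for uncorrelated effects (with known fixed effects) and the roughly $k^2$ pairs needed to identify the covariance matrix. For study planning, we obtain the trade-off among units, individuals and responses up to logarithmic factors.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 constructs a selection procedure, Section 5 states the theorems, and Section 6 interprets them. Section 7 concludes. All proofs are in the appendices.

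## 2. Literature review

Random effects are commonly selected through a Cholesky factor of their covariance matrix (Chen and Dunson, 2003; Bondell et al., 2010; Ibrahim et al., 2011). Si et al. (2017) added group penalties across responses and derived oracle properties in fixed dimension. Other approaches use group regularization of the unit effects (Fan and Li, 2012) or moment equations (Ahn et al., 2012; Hermann and Holzmann, 2021). Chen, Wang and Yu (2026) proved finite-sample selection consistency for a multi-response moment method. They allow dependent responses and heavy tails. Their random effect analysis treats the fixed effects as known, profiles out all off-diagonal covariances, and assumes an irrepresentable condition. These results give sufficient conditions for particular methods.

The gain from multiple responses has been quantified for single-level regression (Obozinski et al., 2011; Lounici et al., 2011). The minimax result closest to ours is due to Ramesh et al. (2019). In our notation, they treat one response with independent random effects. They show that the noiseless problem requires $\Theta((k^2/n^2)\log k(Q-k))$ units when $(\log k)^2\le n<k/2$. Ramesh et al. (2021) extended the upper bound to deterministic coefficients. Each design matrix is used only once in these papers, so saturation in $S$ does not arise.

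The limit $S=\infty$ is a form of covariance sketching. That literature recovers a whole matrix under low rank or entrywise sparsity (Chen, Chi and Goldsmith, 2015; Cai and Zhang, 2015; Bahmani and Romberg, 2015; Dasarathy et al., 2013). Yang and Wu (2026) found minimax rates for a random effect subspace of known, fixed rank. We impose no rank condition and ask only which rows are nonzero. We know of no earlier result that gives the exponent $3/2$ for this problem.

Several of our tools are borrowed. Selection by a pilot fit, a correction on fresh data and a median of means follows Ndaoud and Tsybakov (2020). Second-moment arguments based on the overlap of two draws from a prior were used for phase retrieval by Mondelli and Montanari (2019). The zonal polynomial identities and the Gaussian decoupling argument are classical and are credited where used.

## 3. A multi-response multilevel model and the joint selection problem

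There are $N$ units with $n$ individuals each. Response $s$ in unit $i$ follows
$$y_{is}=Z_i(\beta_s+b_{is})+\varepsilon_{is},\qquad b_{is}\sim N(0,\Psi_s),\quad \varepsilon_{is}\sim N(0,\sigma_s^2I_n),\tag{1}$$
for $s=1,\dots,S$. The observed $n\times Q$ matrices $Z_i$ have independent $N(0,1)$ entries. All $Z_i$, $b_{is}$ and $\varepsilon_{is}$ are independent.

This is the model of Si et al. (2017) with equal unit sizes, a Gaussian design, and the same candidates for both kinds of effect. Terms that are constant within a unit, such as a random intercept, can be removed by orthonormal contrasts. Doing so gives (1) with $n-1$ in place of $n$.

Let $\bar\Psi=S^{-1}\sum_s\Psi_s$. The target is $K=\{q:\bar\Psi_{qq}>0\}$. We assume:

* **(A1)** Both $K$ and $F=\{q:\beta_{sq}\ne0\text{ for some }s\}$ have at most $k$ elements.
* **(A2)** $\bar\Psi_{qq}\ge1$ for $q\in K$, and $(\Psi_s)_{qq}\le4$ for all $s,q$.
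* **(A3)** $\sigma_s^2\le k$ for all $s$.

An effect may be weak or absent in some responses. The correlations in $\Psi_s$, its rank, and the sizes of the fixed effects are unrestricted.

Let $N^*$ be the least $N$ for which some rule, knowing $k$, has $\Pr(\hat K=K)\ge2/3$ at every parameter satisfying (A1)–(A3). Throughout, we assume
$$k\ge k_0,\qquad 2\le n\le k/2,\qquad 2k\le Q\le e^k,\tag{2}$$
where $k_0$ is a large absolute constant. Put $L=\log Q$ and $\ell=\log(Q/k)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

## 4. Selection by deflation integrated with moment refitting

Every step and every iteration below uses a fresh batch of units. We rely on the following standard consequence of the Chebyshev and Hoeffding inequalities.

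**(M)** From $CL(1+v)$ independent copies of a variable with variance at most $v$, a median of means estimates its expectation within $1/8$, with probability at least $1-Q^{-3}$.

**Step 0: merge surplus responses.** If $S>k$, divide the responses into $k$ groups of size at most $2S/k$. Replace each group by $\sqrt{k/S}$ times its sum. This preserves (1) and $\bar\Psi$, and does not enlarge $F$. We may therefore assume that $S\le k$, $(\Psi_s)_{qq}\le8$ and $\sigma_s^2\le2k$.

**Step 1: remove the fixed effects.** On one batch, compute for each response the least squares fit $\tilde\beta_s$ with at most $k$ nonzero entries. On a second batch, apply (M) to
$$\tilde\beta_{sq}+n^{-1}e_q^TZ_i^T(y_{is}-Z_i\tilde\beta_s).\tag{3}$$
Set estimates of magnitude at most $1/8$ to zero, and call the result $\hat\beta_s$.

**Proposition 1.** *With at most $L^Ck/n$ units, with probability at least $0.95$, every $\beta_s-\hat\beta_s$ is supported on $F$ and has entries of magnitude at most $1/4$.*

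Condition on this event. In the remaining units, the residuals are $Z_ic_{is}+\varepsilon_{is}$, where $c_{is}=\beta_s-\hat\beta_s+b_{is}$. Let $\Theta=S^{-1}\sum_sE\,c_{is}c_{is}^T$. Let $\mathcal C$ be the set of positive semidefinite matrices with at most $2k$ nonzero rows and trace at most $5k$. Then
$$\Theta\in\mathcal C,\qquad \Theta_{qq}\ge1\ \ (q\in K),\qquad \Theta_{qq}\le1/16\ \ (q\notin K).\tag{4}$$
Take two disjoint groups of $m=\lfloor n/2\rfloor$ individuals in each unit. Suppressing $i$, write their residuals as
$$u_s=Xc_s+\varepsilon_s,\qquad u_s'=X'c_s+\varepsilon_s'.$$

**Step 2: deflate and refit.** We will project out the directions of largest variance and estimate the covariance that remains. Let $\mathcal H\subset\mathbb R^Q$ be a subspace of dimension $j\le m/4$, with orthonormal basis matrix $B$. Let $P$ be the projector onto $\mathcal H^\perp$.

Multiply $X$ and $u_s$ on the left by a matrix, determined by $XB$, whose $m-j$ orthonormal rows annihilate $XB$. Call the results $\bar X$ and $\bar u_s$, and treat the second group in the same way. Given $\Theta_0\in P\mathcal CP$ and $N_0$ units, form
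$$G=\Theta_0+\frac1{N_0(m-j)^2}\sum_i\bar X_i^T\Big(\frac1S\sum_s\bar u_{is}\bar u_{is}'^T-\bar X_i\Theta_0\bar X_i'^T\Big)\bar X_i'.\tag{5}$$
Let $\|A\|_\diamond$ be the supremum of $u^TAv$ over sets $J$ with $|J|\le4k$ and unit vectors $u,v\in P\mathbb R^J$. The *refit* of $\Theta_0$ is a matrix $\Theta_1\in P\mathcal CP$ that minimizes $\|G-\Theta_1\|_\diamond$. Set
$$\mu=k/S+\sqrt k+m.$$

**Proposition 2.** *Suppose that $\|P\Theta P\|\le\lambda$ and $\|P\Theta P-\Theta_0\|\le\eta$, where $\eta\ge\mu$ and $m\lambda\le160\eta^2$. For a suitable absolute constant $C_0$ and $N_0=\lceil L^{C_0}k\mu/m^2\rceil$, the refit satisfies $\|P\Theta P-\Theta_1\|\le\eta/8$ with probability at least $1-1/(100L)$.*

Start with $\mathcal H=\{0\}$ and $\lambda=5k$, and run two loops.

* *Deflation.* While $\lambda\ge\max\{\mu,160k/m\}$, compute the refit of $0$, add to $\mathcal H$ its eigenvectors with eigenvalue above $\lambda/4$, and halve $\lambda$.
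* *Refinement.* Set $\Theta_0=0$ and $\eta=\lambda$. While $\eta\ge\mu$, replace $\Theta_0$ by its refit and halve $\eta$.

**Step 3: test each predictor.** Write $X_B=XB$, and let $\Pi$ project onto the orthogonal complement of its column space. For predictor $q$, set
$$a=X_B(X_B^TX_B)^{-1}B^Te_q+\frac{\Pi XPe_q}{m-j},\qquad h=X^Ta-e_q.$$
The first term of $a$ is absent when $j=0$. Define $a',h'$ from $X'$, and let
$$T_q=\frac1S\sum_s(a^Tu_s)(a'^Tu_s')-h^T\Theta_0h'.$$

**Proposition 3.** *For every fixed $\Theta_0$ and every fixed $\mathcal H$ of dimension at most $m/4$, we have $ET_q=\Theta_{qq}$ and*
$$\operatorname{Var}T_q\le C\Big(\frac{k^2}{m^2S}+\frac{|\Theta e_q|^2}{m}+\frac{\|P\Theta P-\Theta_0\|_F^2}{m^2}\Big).\tag{6}$$

Apply (M) to $T_q$ across units, and select $q$ when the estimate exceeds $1/2$. Only the projected covariance enters the last term of (6), so the covariances involving $\mathcal H$ need no pilot estimate.

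## 5. Minimax properties

Theorem 1 applies to every selection rule, and Theorem 2 shows that it is nearly attained. Theorem 3 determines the logarithmic factors for bounded units and shows that correlation causes the barrier.

**Theorem 1.** *Under (1), (2) and (A1)–(A3),*
$$N^*\ge c\Big(\frac{k^2\ell}{n^2S}+\frac{k^{3/2}\sqrt\ell}{n^2}+\frac kn\Big).$$
*This holds even if the fixed effects are known to vanish, all $\Psi_s$ are equal, and the noise variances take any known values in $[0,k]$. The last two terms remain lower bounds when the matrices $Z_i\Psi_sZ_i^T$ are revealed exactly.*

**Theorem 2.** *Under the same assumptions, the procedure of Section 4 gives*
$$N^*\le L^C\Big(\frac{k^2}{n^2S}+\frac{k^{3/2}}{n^2}+\frac kn\Big).$$
*Hence $N^*$ is within a factor $L^C$ of $k^2/(n^2\min\{S,\sqrt k,k/n\})$.*

**Theorem 3.** *Assume (1) and (A1)–(A3). Fix $n\ge2$ and $1<\alpha\le\alpha'$. Let $k^\alpha\le Q\le k^{\alpha'}$, with $k$ sufficiently large. The following statements hold up to constants depending only on $n,\alpha,\alpha'$.*

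*(i) For every $S\ge1$,*
$$N^*\asymp\frac{k^2L}{\min\{S,\sqrt{kL}\}}.$$

*(ii) If the fixed effects are known and the class is restricted by $\|\bar\Psi\|\le\rho$ for a known $\rho\ge16$, then*
$$N^*\asymp\frac{k^2L}{\min\{S,\ \max(k/\rho,\sqrt{kL})\}}.$$

The exponent $3/2$ has a simple interpretation. A covariance matrix of rank $r$ on $k$ predictors has about $kr$ free parameters. With fewer pairs than this, its correlations cannot be learned. They then act as noise of variance about $k^2/r$ in each within-unit cross product. This noise is common to all responses, so averaging does not reduce it. Selection thus needs about $\min\{kr,k^2/r\}$ pairs, which is largest at $r=\sqrt k$. Lemma 3 makes this argument rigorous.

## 6. Implications for study design

The following worst-case statements concern the model of Section 3 and ignore powers of $\log Q$.

*Number of responses.* Responses and units can be traded in proportion until $S$ reaches $\min\{\sqrt k,k/n\}$. Beyond that point, further responses do not reduce the required number of units. For bounded units with known fixed effects and uncorrelated random effects, the upper bound in Theorem 3(ii) keeps improving until $S$ is about $k$. A sample size calculation that assumes uncorrelated effects can therefore be too small by a factor of about $\sqrt k$.

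*Division of the sample.* The required number of individuals is
$$N^*n\approx k\cdot\max\Big\{1,\ \frac{k}{n\min\{S,\sqrt k\}}\Big\}.$$
The total sample size alone governs selection once $n\ge k/\min\{S,\sqrt k\}$. Below that size, the required total is inversely proportional to $n$, so fewer and larger units are preferable.

*Selection without identification.* If $Nn(n+1)<k(k+1)$, the matrices $Z_i\Psi Z_i^T$ cannot determine a nonsingular $k\times k$ covariance block, even when $K$ is known. Theorem 3(i) shows that $K$ can be recovered well inside this range.

## 7. Conclusions

For a Gaussian multi-response multilevel model with unrestricted correlations among the random effects, we determined the minimax number of units for joint selection up to logarithmic factors. For bounded units and polynomially many predictors, as in Theorem 3, we determined it up to constants.

The results have several limitations. The upper bounds assume independent Gaussian predictors, conditionally independent responses, a known $k$ and a known variance scale. They do not cover cross-level interactions. The procedure searches over subsets, and we make no claim that the same rates are achievable in polynomial time. The power of $\log Q$ for growing $n$ remains open. Finally, the theory concerns large $k$, so it does not predict the numerical results of experiments with only a few random effects.

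## Appendix A. Proof of Theorem 1

Set $\beta_s=0$ and $\Psi_s=\Psi$, and fix known noise variances. Draw $K$ uniformly among the $k$-subsets. Given $K$, draw $\Psi$ supported on $K\times K$, such that all its diagonal entries on $K$ lie in $[1,4]$ with probability at least $0.9$. Let $D$ be any observation from which the data can be simulated.

A valid rule succeeds with probability at least $0.6$ under this prior. Since $\log\binom Qk\ge k\ell$, Fano's inequality bounds its success probability by $(I(K;D)+\log2)/(k\ell)$. Therefore,
$$I(K;D)>k\ell/4\quad\text{when }N=N^*.\tag{7}$$
We also use $I(K;D)\le\max_K\mathrm{KL}(\mathbb P_K\|\mathbb P_0)$, where $\mathbb P_K$ is the law of $D$ given $K$ and $\mathbb P_0$ is arbitrary.

### A.1. An integral over the orthogonal group

**Lemma 1.** *Let $n<r$, let $R$ be a real $r\times r$ matrix with $\|R\|<1$, and let $O$ be Haar distributed on $O(r)$. Then*
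$$E\det(I-RO)^{-n}\le\det(I-RR^T)^{-n(n+1)/(2r)}.$$

*Proof.* Let $s_\nu$ denote the Schur polynomials and $C_\kappa$ the zonal polynomials. For a symmetric $d\times d$ matrix $A$, put $\phi_\kappa(A)=C_\kappa(A)/C_\kappa(I_d)$. Partitions below have at most $n$ parts, and $V$ is a uniform $r\times n$ matrix with orthonormal columns. We use four classical identities (James, 1964; Muirhead, 1982, Ch. 7; Faraut and Korányi, 1994, Ch. XII; Macdonald, 1995, Chs. I and VII).

1. $\det(I-M)^{-n}=\sum_\nu s_\nu(I_n)s_\nu(M)$, uniformly on $\|M\|\le t<1$.
2. $E\,s_\nu(RO)=\phi_\kappa(RR^T)$ if $\nu=2\kappa$, and it vanishes if $\nu$ has an odd part.
3. $\phi_\kappa(A)=E\,\phi_\kappa(V^TAV)$ for symmetric $r\times r$ matrices $A$.
4. $\sum_\kappa s_{2\kappa}(I_n)\phi_\kappa(A)=\det(I-A)^{-(n+1)/2}$ for $n\times n$ matrices with $0\preceq A\prec I$.

Apply them in order. After the second identity all terms are nonnegative, so sums and expectations may be interchanged. With $A=I-RR^T$, this gives
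$$E\det(I-RO)^{-n}=E\det(V^TAV)^{-(n+1)/2}.\tag{8}$$

Next, write a standard Gaussian $r\times n$ matrix as $VW^{1/2}$, where $W$ is Wishart with $r$ degrees of freedom and is independent of $V$. Compute the expectation of $\exp\{-\frac12\operatorname{tr}[V^T(A-I)VW]\}$ in two ways. The Gaussian integral gives $\det(A)^{-n/2}$. The Wishart Laplace transform gives $E\det(V^TAV)^{-r/2}$. These are therefore equal, and Jensen's inequality with exponent $(n+1)/r\le1$ bounds (8) as claimed. ∎

### A.2. Exact covariance matrices carry little information

**Lemma 2.** *Let $r$ be even, $n<r\le k/4$ and $Nn^2\le kr/8$. Let $Z_1,\dots,Z_N$ be independent standard Gaussian $n\times k$ matrices. Let $U$ be an independent uniform $k\times r$ matrix with orthonormal columns. Write $\mathbb P$ for the law of $(Z_i,Z_iUU^TZ_i^T)_{i\le N}$. Write $\mathbb P_0$ for the law in which the second components are independent $\mathrm{Wishart}_n(r,I)$ matrices, independent of the $Z_i$. Then*
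$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le4Nn^2r/k.$$

*Proof.* Given $U$, the law is singular, so we first smooth it. For $0<t<1$, replace $Z_iU$ by $X_i=tZ_iU+\sqrt{1-t^2}\,\Xi_i$, with independent standard Gaussian $\Xi_i$. Let $\mathbb P_t$ be the law of $(Z_i,X_iX_i^T)_{i\le N}$.

Consider one unit. Let $M_U(Z,X)$ be the density of $(Z,X)$ given $U$, relative to a pair of independent standard Gaussian matrices. Write $E_0$ for expectation under that reference law. Under it, the conditional law of $X$ given $XX^T$ is uniform on the orbit $\{XO\}$. The likelihood ratio of $(Z,XX^T)$ is thus $\Lambda_U=E_OM_U(Z,XO)$, and
$$E_0\Lambda_U\Lambda_{U'}=E_OE_0[M_U(Z,X)M_{U'}(Z,XO)].$$

Put $R=t^2U^TU'$. Let $\gamma$ be the standard Gaussian density on $n\times r$ matrices. Let $g$ be the density of a matrix with independent $N(0,I-R^TR)$ rows. If $X$ and $X'$ are generated from the same $Z$ using $U$ and $U'$, their joint density is $\gamma(x)g(x'-xR)$. Consequently,
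$$E_Z[M_U(Z,x)M_{U'}(Z,x')]=g(x'-xR)/\gamma(x').$$
Since $\gamma(xO)=\gamma(x)$,
$$E_0\Lambda_U\Lambda_{U'}=E_O\int g(x(O-R))\,dx=E_O\det(I-RO^T)^{-n}.$$
Take independent uniform $U,U'$, and put $a=Nn(n+1)/(2r)\le Nn^2/r\le k/8$. Independence across units and Lemma 1 give
$$1+\chi^2(\mathbb P_t\|\mathbb P_0)\le E\det(I-U^TU'U'^TU)^{-a}.$$

This determinant has Wilks' distribution. It is a product of $r$ independent $\mathrm{Beta}(\alpha_j,r/2)$ variables, with $\alpha_j=(k-r-j+1)/2\ge k/4$ (Muirhead, 1982, Section 3.3). The moment of order $-a$ of the $j$th factor is
$$\prod_{l=0}^{r/2-1}\frac{\alpha_j+l}{\alpha_j+l-a}\le(1-4a/k)^{-r/2}\le e^{4ar/k}.$$
Hence $\mathrm{KL}(\mathbb P_t\|\mathbb P_0)\le\log(1+\chi^2)\le4ar^2/k\le4Nn^2r/k$. Let $t\uparrow1$, and use lower semicontinuity of relative entropy under weak convergence. ∎

**Lemma 3.** *Let $r$ be even, with $r>n$ and $\sqrt k/10\le r\le k/4$. Then*
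$$N^*n^2>\min\{kr/8,\ k^2\ell/(16r)\}.$$
*This holds even under the restriction $\|\bar\Psi\|\le2k/r$, and even if all $Z_i\Psi Z_i^T$ are revealed.*

*Proof.* On $K\times K$, take $\Psi=(2k/r)UU^T$. The squared length of a row of $U$ is $\mathrm{Beta}(r/2,(k-r)/2)$. By chi-square tail bounds, it lies in $[r/(2k),2r/k]$ except with probability $4e^{-cr}$. For $k\ge k_0$, a union bound shows that the prior is admissible for (7).

Take $D=(Z_i,Z_i\Psi Z_i^T)_{i\le N}$. The columns outside $K$ are independent of everything else, and the reference law in Lemma 2 does not depend on $K$. Thus $I(K;D)\le4Nn^2r/k$ whenever $Nn^2\le kr/8$. Now apply (7). ∎

### A.3. Completion of the proof

Let $A$ be a standard Gaussian $t\times k$ matrix with $t\le k/2$. Bartlett's decomposition and $E\log\chi_d^2\ge\log(d-2)$ give
$$-E\log\det(AA^T/k)\le t\log\frac k{k-t-1}\le8t^2/k.\tag{9}$$

*First term.* As in Ramesh et al. (2019), let $\Psi$ be the identity on $K$. Take $D=(Z_i,Z_ib_{is})_{i,s}$, and compare the vectors $Z_ib_{is}$ with independent $N(0,kI_n)$ vectors. The trace term in the Gaussian divergence has mean zero. Hence (9) gives $I(K;D)\le4NSn^2/k$, and (7) yields $N^*>k^2\ell/(16n^2S)$.

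*Third term.* Let $\Psi=ww^T$, where the entries of $w$ on $K$ are independent and uniform on $[-2,-1]\cup[1,2]$. Each has entropy $\log2$ and variance $7/3$. Stack the designs into a matrix $Z$ with $t=Nn\le k/2$ rows, and take $D=(Z,Zw)$.

Zamir and Feder (1993) proved the following. If $w$ has independent entries of common entropy $h_0$ and $A$ has full row rank $t$, then $h(Aw)\ge th_0+\frac12\log\det(AA^T)$. Combining this with the Gaussian upper bound on entropy and (9),
$$I(K;D)\le h(Zw)-h(Zw\mid Z,K)\le\frac t2\log\frac{14\pi e}3-t\log2+\frac{4t^2}k\le4t.$$
Since $\ell\ge\log2$, (7) implies $N^*>k/(25n)$. This $D$ also determines every $Z_i\Psi Z_i^T$.

*Second term.* Let $r$ be the largest even integer not exceeding $\sqrt{k\ell}/4$. By (2), $\sqrt k/10\le\sqrt{k\ell}/8\le r\le k/4$. If $r>n$, Lemma 3 gives $N^*n^2>kr/8$. If $r\le n$, then $k^{3/2}\sqrt\ell/n^2\le8k/n$, and the third term already gives the bound. The maximum of the three bounds is at least a third of their sum. ∎

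## Appendix B. Proofs of the propositions and Theorem 2

Here $x\lesssim y$ means $x\le L^Cy$, with $C$ independent of $C_0$. For a random $x$, the same notation bounds its moment norm $(E|x|^p)^{1/p}$, where $p$ is a sufficiently large fixed multiple of $L$. Such bounds are preserved under products of boundedly many factors and maxima of at most $Q^5$ variables. We choose $k_0$ last, so that all batch sizes are at most $Q^4$. Standard Gaussian and net estimates can be found in Vershynin (2018).

### B.1. Proof of Proposition 1

Let the first batch have $t\ge CkL$ rows and stacked design $Z$. With probability at least $0.99$, we have $|Zd|^2\ge t|d|^2/4$ for every $2k$-sparse $d$. Let $\zeta_s$ stack the vectors $Z_ib_{is}+\varepsilon_{is}$. Each entry is $\lesssim\sqrt k$, so $\max_s|\zeta_s|^2\le L^Ctk$ with probability at least $0.99$. The least squares property gives $|Z(\tilde\beta_s-\beta_s)|\le2|\zeta_s|$. Thus $|\tilde\beta_s-\beta_s|^2\le L^Ck$ for all $s$.

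On the second batch, put $d=\beta_s-\tilde\beta_s+b_{is}$. Given $d$, the statistic (3) has mean $\beta_{sq}+(b_{is})_q$ and variance $(|d|^2+d_q^2+\sigma_s^2)/n$. It is therefore unbiased for $\beta_{sq}$, with variance at most $L^Ck/n$. By (M) and a union bound, all $QS\le Q^2$ estimates are within $1/8$ of their targets with probability at least $1-1/Q$. Thresholding then removes every zero coefficient and leaves errors of at most $1/4$. ∎

### B.2. Proof of Proposition 2

*Reduction.* Given $XB$, the matrix $\bar X$ is standard Gaussian on $\mathcal H^\perp$. Also, $\bar u_s=\bar XPc_s+\bar\varepsilon_s$ with independent white noise. We therefore work in $\mathcal H^\perp$, drop the bars, and write $c_s,\Theta,m$ for $Pc_s,P\Theta P,m-j$. Since $m-j\ge3m/4$, the last change affects only constants. The vectors $c_s$ lie in a fixed space of dimension at most $2k$, and $|c_s|^2\lesssim k$.

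A difference of two members of $P\mathcal CP$ is symmetric and has range in some $P\mathbb R^J$ with $|J|\le4k$. Its operator norm therefore equals its $\diamond$-norm, and
$$\|\Theta_1-\Theta\|\le2\|G-\Theta\|_\diamond.$$
Taking $1/4$-nets in these subspaces gives a set $\mathcal N$ of pairs of unit vectors such that $\log|\mathcal N|\le CkL$ and $\|A\|_\diamond\le2\max_{(u,v)\in\mathcal N}u^TAv$. We will prove that
$$E\|G-\Theta\|_\diamond\lesssim\sqrt{\frac k{N_0m}}\;\omega,\qquad \omega=\eta+\sqrt{\frac{k\eta}m}+\sqrt{\frac{k(\lambda+k/m)}S}+\frac kS.\tag{10}$$

*Decomposition.* Let $D=X^TX-mI$ and $\xi_s=Dc_s+X^T\varepsilon_s$, so that $X^Tu_s=mc_s+\xi_s$. Expanding (5) gives $G-\Theta=G_0+G_1+G_1'^T+G_2$, where
$$G_0=\frac1{N_0S}\sum_{i,s}c_{is}c_{is}^T-\Theta,\qquad G_1=\frac1{N_0m}\sum_i\Big(\frac1S\sum_s\xi_{is}c_{is}^T-D_i\Theta_0\Big),$$
$$G_2=\frac1{N_0m^2}\sum_i\Big(\frac1S\sum_s\xi_{is}\xi_{is}'^T-D_i\Theta_0D_i'\Big).$$
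The matrix $G_1'$ is the analogue of $G_1$ for the second group.

We use the inequality of Rudelson (1999) in its usual symmetrized form. Let $v_1,\dots,v_T$ be independent vectors in dimension $d$, and let $p\ge\max\{2,\log d\}$. Then
$$\Big(E\Big\|\frac1T\sum_t(v_tv_t^T-Ev_tv_t^T)\Big\|^p\Big)^{1/p}\le C\Big(\sqrt{\frac{p\,a_0b_0}T}+\frac{p\,a_0}T\Big),\tag{11}$$
where $a_0=(E\max_t|v_t|^{2p})^{1/p}$ and $b_0=\|T^{-1}\sum_tEv_tv_t^T\|$. Applied to the $c_{is}$, it gives
$$\|G_0\|\lesssim\sqrt{k\lambda/(N_0S)}+k/(N_0S).$$
Since $m\le k$, this satisfies the bound in (10).

*Decoupling.* We use Gaussian rotation, as in Arcones and Giné (1993). Let $\tilde X$ be an independent copy of $X$. The matrices $Y=(X+\tilde X)/\sqrt2$ and $\tilde Y=(X-\tilde X)/\sqrt2$ are independent and standard Gaussian. Moreover,
$$D=E_{\tilde X}[Y^T\tilde Y+\tilde Y^TY],\qquad \xi_s=E_{\tilde X}\big[Y^T(\tilde Yc_s+\varepsilon_s/\sqrt2)+\tilde Y^T(Yc_s+\varepsilon_s/\sqrt2)\big].$$
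Do the same independently in both groups of every unit. Put $w_s=\tilde Yc_s+\varepsilon_s/\sqrt2$, define $w_s'$ likewise, and set
$$A=\frac1S\sum_sw_sc_s^T-\tilde Y\Theta_0,\qquad R=\frac1S\sum_sw_sw_s'^T-\tilde Y\Theta_0\tilde Y'^T.$$
By Jensen's inequality and the symmetry between $Y$ and $\tilde Y$,
$$E\|G_1\|_\diamond\le\frac2{N_0m}E\Big\|\sum_iY_i^TA_i\Big\|_\diamond,\qquad E\|G_2\|_\diamond\le\frac4{N_0m^2}E\Big\|\sum_iY_i^TR_iY_i'\Big\|_\diamond.$$

The $A_i,R_i$ are independent of the $Y_i,Y_i'$. Condition on them, and let
$$\tau=\max_i\big(\|A_i\|/\sqrt m+\|R_i\|/m\big).$$
For a pair in $\mathcal N$, the first sum gives a centered Gaussian variable with variance at most $N_0m\tau^2$. The second gives a Gaussian bilinear form with matrix $\operatorname{diag}(R_1,\dots,R_{N_0})$. This matrix has operator norm at most $m\tau$ and Frobenius norm at most $\sqrt{N_0m}\,m\tau$. Gaussian and Bernstein bounds for the maximum over $\mathcal N$ yield
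$$E\|G_1\|_\diamond+E\|G_2\|_\diamond\le C\Big(\sqrt{\frac{kL}{N_0m}}+\frac{kL}{N_0m}\Big)E\tau.$$
Since $N_0m\ge kL$, it remains to show that $\tau\lesssim\omega$.

*Bounding $\tau$.* For a fixed matrix $M$,
$$\|\tilde YM\|\lesssim\|M\|_F+\sqrt m\,\|M\|,\qquad\|\tilde YM\|_F\lesssim\sqrt m\,\|M\|_F.\tag{12}$$
Let $\Delta=\Theta-\Theta_0$. Then $\|\Delta\|_F^2\le\|\Delta\|_*\|\Delta\|\le10k\eta$. Given $\tilde Y,\tilde Y'$, the means of $A/\sqrt m$ and $R/m$ are $\tilde Y\Delta/\sqrt m$ and $\tilde Y\Delta\tilde Y'^T/m$. Applying (12) once and twice, respectively, shows that both have norm $\lesssim\eta+\sqrt{k\eta/m}$.

The deviations from these means are blocks of the conditionally centered sample second moment of
$$v_s=(c_s,\ w_s/\sqrt m,\ w_s'/\sqrt m),\qquad s=1,\dots,S.$$
These vectors are conditionally independent, lie in a space of dimension at most $2k+2m$, and satisfy $|v_s|^2\lesssim k$. By (12) with $M=\Theta^{1/2}$, their average conditional second moment has norm $\lesssim\lambda+k/m$. Apply (11) conditionally and integrate. The deviations are $\lesssim\sqrt{k(\lambda+k/m)/S}+k/S$. Taking the maximum over units gives $\tau\lesssim\omega$ and proves (10).

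*Conclusion.* We have $m\le\mu$, $k\le\mu^2$ and $k/S\le\mu\le\eta$. Hence
$$\sqrt{m/\mu}\;\omega\le\eta+\sqrt{k\eta/\mu}+\sqrt{m\lambda+k}+\eta\le C\eta.$$
Thus (10) gives $E\|G-\Theta\|_\diamond\le L^{C-C_0/2}\eta$. Markov's inequality completes the proof for large $C_0$. ∎

### B.3. Proof of Proposition 3

Since $X_B^Ta=B^Te_q$, we have $h\in\mathcal H^\perp$. If $a_1$ denotes the first term of $a$, then
$$h=(XP)^Ta_1+\Big(\frac{(XP)^T\Pi(XP)}{m-j}-P\Big)e_q.$$
The matrix $XP$ is independent of $X_B$. Given $X_B$, both terms have mean zero, and their covariance matrices are at most $|a_1|^2P$ and $2P/(m-j)$. If $j\ge1$, then $m\ge4$, and the inverse Wishart mean gives $E|a_1|^2\le1/(m-j-1)\le2/m$. In all cases,
$$Eh=0,\qquad Ehh^T\preceq(C/m)I,\qquad E|a|^2\le C/m.$$

Now $a^Tu_s=(e_q+h)^Tc_s+a^T\varepsilon_s$, so
$$E[T_q\mid X,X']=\Theta_{qq}+(h+h')^T\Theta e_q+h^T(P\Theta P-\Theta_0)h'.$$
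As $h$ and $h'$ are independent, this has mean $\Theta_{qq}$, and its variance is bounded by the last two terms of (6).

Given $X,X'$, the summands of $T_q$ are independent over $s$. Given $c_s$, the two groups are independent, and
$$E[(a^Tu_s)^2\mid c_s]\le C\{c_{sq}^2+(|c_s|^2+k)/m\}.$$
Since $Ec_{sq}^4\le C$ and $E|c_s|^4\le Ck^2$,
$$E\operatorname{Var}(T_q\mid X,X')\le S^{-2}\sum_sE[(a^Tu_s)^2(a'^Tu_s')^2]\le\frac{Ck^2}{m^2S}.$$
The law of total variance gives (6). ∎

### B.4. Proof of Theorem 2

Initially, $\|P\Theta P\|\le\lambda$. During deflation, $\lambda\ge\mu\ge m$, so Proposition 2 applies with $\eta=\lambda$. After a successful round, the new projector satisfies $\|P\Theta P\|\le\lambda/4+\lambda/8\le\lambda/2$. A round adds at most $20k/\lambda$ dimensions, because the refit has trace at most $5k$. Summing over the geometric sequence of values $\lambda\ge160k/m$ shows that $\dim\mathcal H\le m/4$ throughout.

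If refinement runs at all, then $\mu\le\lambda<160k/m$. Hence $m\lambda\le160\mu^2\le160\eta^2$ in every refinement round, and Proposition 2 again applies. The two loops have at most $3L$ rounds in total, so all rounds succeed with probability at least $0.97$.

At termination, $\|P\Theta P-\Theta_0\|\le\mu$, and so $\|P\Theta P-\Theta_0\|_F^2\le10k\mu$. Also, $|\Theta e_q|^2\le\Theta_{qq}\operatorname{tr}\Theta\le Ck$. Proposition 3 gives $\operatorname{Var}T_q\le Ck\mu/m^2$. By (M) and (4), Step 3 recovers $K$ with probability at least $1-Q^{-2}$.

The total failure probability is below $1/3$. The total number of units is at most $L^Ck\mu/m^2$. Step 0 changes $\mu$ by at most a factor of two, so this is the stated bound. ∎

## Appendix C. Proof of Theorem 3

Under the hypotheses, $\ell\asymp L\asymp\log k$. The lower bound in (i) follows from Theorem 1.

*Upper bound in (i).* Keep two individuals per unit, so that $m=1$. Steps 0 and 1 cost $kL^C=o(k^{3/2})$ units. We replace Step 2 by a least absolute deviation fit on $N_1=\lceil k^{3/2}\sqrt L\rceil$ units. The use of an $\ell_1$ criterion for such measurements follows Chen, Chi and Goldsmith (2015) and Cai and Zhang (2015).

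Let $x_i,x_i'$ be the two predictor vectors, and write
$$t_i=S^{-1}\sum_su_{is}u_{is}'=x_i^T\Theta x_i'+\zeta_i.$$
The conditional variance calculation in B.3 gives $E\zeta_i^2\le Ck^2/S$. Let $\Theta_0$ minimize $\sum_i|t_i-x_i^T\Theta_0x_i'|$ over $\mathcal C$, and put $\Delta=\Theta_0-\Theta$. Then
$$\sum_i|x_i^T\Delta x_i'|\le2\sum_i|\zeta_i|.\tag{13}$$
For every fixed $M$, we have $E(x^TMx')^2=\|M\|_F^2$ and $E(x^TMx')^4\le9\|M\|_F^4$. Hölder's inequality gives $E|x^TMx'|\ge\|M\|_F/3$.

Let $r=\lceil L\rceil$. Let $\mathcal D$ consist of the matrices supported on some $J\times J$ with $|J|\le4k$ and satisfying $\|M\|_F+\|M\|_*/\sqrt r\le1$. Put $H=N_1^{-1}\sum_ix_ix_i'^T$. Symmetrization and contraction give
$$E\sup_{M\in\mathcal D}\Big|\frac1{N_1}\sum_i|x_i^TMx_i'|-E|x^TMx'|\Big|\le4E\sup_{M\in\mathcal D}\langle M,H\rangle.\tag{14}$$

Split the singular values of $M\in\mathcal D$, in decreasing order, into consecutive blocks of $r$. The Frobenius norms of the resulting pieces sum to at most one. The last supremum is therefore at most the supremum over matrices with the same support restriction, rank at most $r$, and unit Frobenius norm.

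For each $J$, these matrices have a $1/4$-net of size $e^{Ckr}$ (Candès and Plan, 2011). Splitting a difference of rank $2r$ into two pieces of rank $r$ shows that the supremum is at most twice the maximum over the net. The union of the nets has size at most $e^{CkL}$. Bernstein's inequality thus bounds (14) by $C\sqrt{kL/N_1}$.

Combine (13), (14), Markov's inequality and $\|\Delta\|_*\le10k$. With probability at least $0.9$,
$$\|\Delta\|_F\le\frac{Ck}{\sqrt S}+C\sqrt{\frac{kL}{N_1}}\Big(\|\Delta\|_F+\frac k{\sqrt L}\Big).$$
Since $kL/N_1\to0$, it follows that $\|\Delta\|_F^2\le C(k^2/S+k^{3/2}/\sqrt L)$. Apply Proposition 3 with $\mathcal H=\{0\}$, and then (M). This recovers $K$ from $C(k^2L/S+k^{3/2}\sqrt L)$ further units. If Step 0 reduced $S$ to $k$, the resulting term $kL$ is absorbed by $k^{3/2}\sqrt L$. The total failure probability is below $1/3$, which proves (i).

*Upper bound in (ii).* With known fixed effects, we may take $\Theta=\bar\Psi$. Then $|\Theta e_q|^2\le4\rho$ and $\|\Theta\|_F^2\le4k\rho$. Step 3 with $m=1$, $\mathcal H=\{0\}$ and $\Theta_0=0$ uses at most $CL(k^2/S+k\rho)$ units. The better of this bound and (i) is the claimed upper bound.

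*Lower bound in (ii).* The construction for the first term of Theorem 1 has $\|\bar\Psi\|=1$, so $N^*\ge ck^2\ell/(n^2S)$. Next, let $r$ be the smallest even integer at least $\max\{2k/\rho,\sqrt{k\ell}\}$. Since $\rho\ge16$, this $r$ satisfies the hypotheses of Lemma 3 for large $k$, and $2k/r\le\rho$. Because $r^2\ge k\ell$, the lemma gives $N^*>k^2\ell/(16n^2r)$. These two bounds together prove (ii). ∎
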